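# A Matching Proof of Differential Privacy for TAHOE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TAHOE, the privacy wrapper of Kohli and Laskowski, is $(\epsilon,\delta)$-differentially private no matter what script it is given. We give a short, self-contained proof of this theorem for the original algorithm and its full range of parameters. The proof matches the subset sizes that can be drawn on one dataset with those that can be drawn on a neighbor. Matched sizes satisfy the privacy inequality term by term, and at most one size is left unmatched. The same argument shows that TAHOE remains private with half as much noise, and it determines the exact additive privacy parameter.

## KEYWORDS

Differential Privacy, Privacy Wrappers, Stable Subsets, Randomness Alignment

## 1 INTRODUCTION

Suppose that a data holder has agreed to run a program written by a researcher whom they do not trust. Kohli and Laskowski [7] offer this data holder a wrapper called TAHOE. It draws a secret size $n$ and looks for $n$ rows on which the program is stable under further deletions. If it finds them, it *executes* the program on those rows and adds noise. Otherwise it *withholds* an answer and returns the symbol $\perp$.

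Since nobody inspects the program, the data holder's confidence rests on the theorem that TAHOE is private. The data holder would therefore like a proof that is easy to check, which leads to our question:

> Can the privacy of TAHOE, with its original constants, be derived from a single term-by-term comparison?

### 1.1 Considerations for a Full-Strength Proof

TAHOE's parameters leave little slack. One natural argument pays first for the decision to withhold and then for the noisy answer. The standard bound for the decision already uses all of $\epsilon$, however, leaving nothing for the answer.

Another natural argument lowers $n$ by one to analyze real outputs and raises it by one to analyze $\perp$. This loses the probability at both ends of the range of $n$, which can exceed $\delta$. For example, with 100 rows, $\epsilon=0.1$, $\delta=0.011$, and stability parameter $\alpha=0.01$, the two ends together have probability about $0.019$.

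### 1.2 Motivating a Matching

On any dataset, TAHOE executes up to some threshold size and withholds above it. Changing one row moves the threshold by at most one. Two observations turn this into a proof.

*1.2.1 Move only the sizes that must move.* If the threshold falls, we shift the executing sizes down. If it rises, we shift the withholding sizes up. The other group stays in place, so only one end of the range is lost. Table 1 gives an example.

**Table 1: Partners of the sizes $95,\dots,100$ when the first dataset has threshold 98.**

| Size on the first dataset | 95 | 96 | 97 | 98 | 99 ($\perp$) | 100 ($\perp$) |
|---|---|---|---|---|---|---|
| Neighbor's threshold is 97 | none | 95 | 96 | 97 | 99 | 100 |
| Neighbor's threshold is 98 | 95 | 96 | 97 | 98 | 99 | 100 |
| Neighbor's threshold is 99 | 95 | 96 | 97 | 98 | 100 | none |

*1.2.2 Pay for each pair separately.* Under TAHOE's size distribution, a downward step is cheap enough to leave room for the noisy answer. An upward step may cost all of $\epsilon$, but it is taken only when there is no answer to pay for.

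### 1.3 Summary of Results

Theorem 1 is the privacy theorem of [7]. Its proof consists of a counting argument (Lemma 1), a calculation about the size distribution (Lemma 2), and the matching. It relies on no outside result.

Section 6 draws two further conclusions from the proof. Corollary 1 halves the noise and allows any rule for choosing the stable subset. Proposition 1 finds the smallest additive parameter that TAHOE satisfies at the given $\epsilon$.

## 2 RELATED WORKS

Differential privacy and the Laplace mechanism are due to Dwork et al. [3, 5]. TAHOE can be viewed as a version of propose-test-release [4] that only deletes rows [10]. We know of three strategies for proving privacy of TAHOE or its variants, which we call reference distribution, composition, and double shift.

The reference distribution strategy is that of the original paper [7], and it is the only one we know to have reached the theorem as stated. After setting aside a degenerate case, it compares each noisy answer with a fixed Laplace distribution. It then splits on whether the event contains $\perp$, and bounds a ratio of sums in each case using one of two tail inequalities. Our proof needs none of these steps. We do keep the facts about stable subsets in Lemma 1, and the idea of bounding a normalizing constant by an integral, both of which come from that paper. Our choice of integrand evaluates directly to the expression used to set TAHOE's parameters.

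In the composition strategy, Linder et al. [8, Section 1.2 and Proposition B.1] study a modified TAHOE. They regard the existence of a large stable subset and the noisy value as separate private releases. This suits their asymptotic bounds, but the same accounting applied to the original algorithm gives $\epsilon+2\alpha$ in place of $\epsilon$. That paper and later ones [1, 10] also construct different wrappers with other accuracy and efficiency guarantees.

The double shift strategy of Ghazi et al. [6, Section 3.1] is the closest to ours. For a Gaussian variant of TAHOE, they shift the number of deletions one way to bound the probability of $\perp$. In a second calculation they shift it the other way to bound the probability of real outputs, and then they combine the two bounds. We follow them in shifting sizes and in comparing the two selected subsets directly. Their argument pays for both ends of the range, so it does not give Theorem 1 (see Section 1.1). Our contribution is to let the pair of datasets determine a single shift that serves every event. This replaces the two calculations and their combination by one sum, and it removes the second additive loss.

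Proving privacy through an injection between random choices is a standard technique known as randomness alignment [11]. It is familiar from analyses of the sparse vector technique [9].

## 3 PRELIMINARIES

A *dataset* is a finite multiset of entries from an alphabet $\mathbb D$. Intersections and unions take minimum and maximum multiplicities, so $|S\cap S'|=|S|+|S'|-|S\cup S'|$. Two datasets are *neighbors* if replacing one entry turns one into the other. A *script* is any function $R$ from datasets to $\mathbb R^k\cup\{\perp\}$. As in [7], scripts are deterministic. A randomized script is handled by fixing its coins independently of the data and averaging.

**Definition 1.** (Imposition of Differential Privacy) A randomized algorithm $W$ *imposes $(\epsilon,\delta)$-differential privacy* if, for all scripts $R$, neighbors $D,D'$, and measurable $E\subseteq\mathbb R^k\cup\{\perp\}$,
$$\mathbb P\big(W(D,R)\in E\big)\le e^\epsilon\,\mathbb P\big(W(D',R)\in E\big)+\delta .$$

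The Laplace distribution $L(\mu,\lambda)$ has density $(2\lambda)^{-k}\exp(-\|z-\mu\|_1/\lambda)$ on $\mathbb R^k$ and gives no mass to $\perp$. Applying the triangle inequality to the density gives
$$L(\mu,\lambda)(E)\le e^{\|\mu-\nu\|_1/\lambda}\,L(\nu,\lambda)(E). \tag{1}$$

## 4 ALGORITHM DESCRIPTION: TAHOE

TAHOE takes a dataset of size $N$ and parameters $\epsilon>0$, $0<\delta\le1$, $0\le\alpha<\epsilon/4$, and $\lambda>0$. Define
$$\beta=\epsilon-4\alpha,\qquad \frac1Q=\frac1\beta+\frac1\epsilon,\qquad M=\left\lceil\frac1Q\ln\Big(1+\frac{e^\epsilon Q}{\delta}\Big)\right\rceil .$$
The algorithm requires $M<(N-1)/2$. (The statement in [7] does not explicitly exclude $\alpha<0$. In that case the output is always $\perp$, and privacy is trivial.)

### 4.1 Stable Subsets

**Definition 2.** (Stability) A dataset $S$ is *stable* if, for all $X,Y\subseteq S$ of size at least $N-2M-1$, the values $R(X)$ and $R(Y)$ lie in $\mathbb R^k$ and $\|R(X)-R(Y)\|_1\le\alpha\lambda$.

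The empty set is stable, and so is every subset of a stable set. Let $m(D)$ be the largest size of a stable subset of $D$. Then $D$ has a stable subset of size $n\ge 0$ exactly when $n\le m(D)$.

**Lemma 1.** *Let $D,D'$ be neighbors of size $N$.*

*(a) $|m(D)-m(D')|\le1$.*

*(b) If $S\subseteq D$ and $S'\subseteq D'$ are stable and have size at least $N-M$, then $\|R(S)-R(S')\|_1\le2\alpha\lambda$.*

*Proof.* Since $|D\cup D'|\le N+1$, any $S\subseteq D$ and $S'\subseteq D'$ satisfy
$$|S\cap S'|\ge|S|+|S'|-N-1 .$$
For (a), take $S$ to be a largest stable subset of $D$ and take $S'=D'$. Their intersection is stable, so $m(D')\ge m(D)-1$. The other direction is symmetric. For (b), the intersection has size at least $N-2M-1$, so both $R(S)$ and $R(S')$ are within $\alpha\lambda$ of $R(S\cap S')$. □

### 4.2 Randomized Subset Sizes

Sizes are drawn from $I=\{N-M,\dots,N\}$ according to
$$G(N-M+j)=\frac{e^{g(j)}}{Z},\qquad g(j)=\min\{\beta j-2\alpha,\ \epsilon(M-j)\},\qquad Z=\sum_{j=0}^M e^{g(j)} .$$

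**Lemma 2.** *(a) If $n-1,n\in I$, then $G(n)\le e^\beta G(n-1)$ and $G(n-1)\le e^\epsilon G(n)$.*

*(b) Each endpoint of $I$ has probability at most $\delta$.*

*Proof.* Part (a) holds because $g$ is the minimum of two lines with slopes $\beta$ and $-\epsilon$.

For (b), we have $g(0),g(M)\le0$, so it suffices to show $Z\ge1/\delta$. Let $w(x)=\min\{\beta x,\epsilon(M-x)\}$. Since $\beta+2\alpha\le\epsilon$, we have $w(x)\le g(j)+\epsilon$ for $x\in[j,j+1]$. On $[0,M]$, the function $w$ rises from $0$ to $QM$ with slope $\beta$ and returns to $0$ with slope $-\epsilon$. Hence
$$e^\epsilon Z\ \ge\ \int_0^M e^{w(x)}\,dx\ =\ \frac{e^{QM}-1}{\beta}+\frac{e^{QM}-1}{\epsilon}\ =\ \frac{e^{QM}-1}{Q}\ \ge\ \frac{e^\epsilon}{\delta},$$
where the last step uses the definition of $M$. □

### 4.3 The General Algorithm

> **Algorithm 1: TAHOE [7]**
>
> **Input:** Dataset $D$, script $R$, and parameters $\epsilon,\delta,\alpha,\lambda$
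>
> 1. (*Draw a size*) Sample $n\sim G$.
> 2. (*Withhold*) If $D$ has no stable subset of size $n$, return $\perp$.
> 3. (*Execute*) Otherwise, pick such a subset $S$ uniformly and return a sample from $L(R(S),\lambda)$.

Kohli and Laskowski list the stable subsets by dynamic programming. For completeness, the Appendix checks that their procedure agrees with Definition 2.

## 5 PRIVACY ANALYSIS OF TAHOE

**Theorem 1.** *For all parameters allowed in Section 4, Algorithm 1 imposes $(\epsilon,\delta)$-differential privacy.*

The plan is to write down the matching of Table 1, compare each size with its partner, and add the results.

*Proof.* Fix a script $R$, neighbors $D,D'$, and a measurable set $E$. For $n\in I$, let $T(n)$ and $T'(n)$ be the probabilities that the output lies in $E$, on $D$ and $D'$ respectively, given that size $n$ is drawn. Put $m=m(D)$, $m'=m(D')$, and $d=m'-m$. Define
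$$\varphi(n)=\begin{cases}n+\min(d,0)&\text{if } n\le m,\\ n+\max(d,0)&\text{if } n>m.\end{cases}$$
This map is strictly increasing, hence injective. At most one of its two shifts is nonzero, and $|d|\le1$ by Lemma 1(a). So $J=\{n\in I:\varphi(n)\in I\}$ contains all of $I$ except possibly one endpoint.

We claim that every $n\in J$ satisfies
$$G(n)\,T(n)\le e^\epsilon\,G(\varphi(n))\,T'(\varphi(n)). \tag{2}$$

If $n>m$, then $\varphi(n)\ge n+d>m'$. Both runs return $\perp$, so $T(n)=T'(\varphi(n))$. Since $\varphi(n)\in\{n,n+1\}$, Lemma 2(a) gives $G(n)\le e^\epsilon G(\varphi(n))$, and (2) follows.

If $n\le m$, then $\varphi(n)\le n+d\le m'$, so both runs execute. Whichever subsets $S$ and $S'$ they pick, Lemma 1(b) and (1) give $L(R(S),\lambda)(E)\le e^{2\alpha}L(R(S'),\lambda)(E)$. Averaging over $S$ and $S'$ yields $T(n)\le e^{2\alpha}T'(\varphi(n))$. Since $\varphi(n)\in\{n-1,n\}$, Lemma 2(a) gives $G(n)\le e^\beta G(\varphi(n))$. Now (2) follows from $\beta+2\alpha\le\epsilon$.

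Using Lemma 2(b) for the unmatched endpoint, then (2), then injectivity, we obtain
$$\sum_{n\in I}G(n)T(n)\ \le\ \delta+e^\epsilon\sum_{n\in J}G(\varphi(n))\,T'(\varphi(n))\ \le\ \delta+e^\epsilon\sum_{n\in I}G(n)T'(n).$$
The first and last sums are the probabilities of $E$ on $D$ and on $D'$. □

## 6 PARAMETER ANALYSIS OF TAHOE

The proof shows where the privacy budget is spent. An executing pair costs at most $\beta+2\alpha=\epsilon-2\alpha$, and the remainder can be used to reduce the noise.

**Corollary 1.** *Keep $M$, $G$, and Definition 2 unchanged. In Step 3, choose a stable subset $S$ of size $n$ by any rule, possibly depending on $D$, and return a sample from $L(R(S),\lambda/2)$. The resulting wrapper imposes $(\epsilon,\delta)$-differential privacy.*

*Proof.* The averaging step in Theorem 1 is valid for any distributions of $S$ and $S'$. At scale $\lambda/2$, inequality (1) gives the factor $e^{4\alpha}$ in place of $e^{2\alpha}$. Since $\beta+4\alpha=\epsilon$, inequality (2) still holds. □

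The loss from the unmatched endpoint, on the other hand, cannot be reduced.

**Proposition 1.** *Suppose $|\mathbb D|\ge2$, and fix $N$ and the parameters of Algorithm 1. The smallest $\delta^\star$ for which it imposes $(\epsilon,\delta^\star)$-differential privacy is $G(N)$.*

*Proof.* Since $g(0)=-2\alpha\le g(M)$, each endpoint has probability at most $G(N)$. The proof of Theorem 1 therefore works with $G(N)$ in place of $\delta$.

Conversely, fix $t\in\mathbb D$. Let $R(S)=\perp$ if $t\in S$, and $R(S)=0$ otherwise. Take neighbors with $t\in D$ and $t\notin D'$. Then $D'$ is stable and $D$ is not. So $\perp$ has probability $0$ on $D'$ and at least $G(N)$ on $D$. □

In particular, Theorem 1 is equivalent to the inequality $G(N)\le\delta$, so every proof of it must establish this part of Lemma 2(b).

## 7 DISCUSSION

The privacy of TAHOE follows from one inequality between matched sizes. The matching also explains the asymmetric shape of $G$. Executing sizes move only downward, so the rising side of $G$ shares its budget with the noise. Withholding sizes move only upward, so the falling side can use the whole budget.

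The script enters the argument only through the thresholds and the distance bound of Lemma 1. The proof therefore applies to any other notion of stability that is inherited by subsets and satisfies Lemma 1(b).

## REFERENCES

[1] Mohammad Afzali, Hassan Ashtiani, and Adam Smith. 2026. Private evaluation of high-dimensional functions. *arXiv:2610.24477*.

[2] Cynthia Dwork and Aaron Roth. 2014. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 3–4, 211–407.

[3] Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor. 2006. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*. 486–503.

[4] Cynthia Dwork and Jing Lei. 2009. Differential privacy and robust statistics. In *ACM Symposium on Theory of Computing*. 371–380.

[5] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. 2006. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference*. 265–284. See also [2] for a textbook account.

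[6] Badih Ghazi, Pritish Kamath, Ravi Kumar, Raghu Meka, Pasin Manurangsi, and Chiyuan Zhang. 2023. On user-level private convex optimization. In *International Conference on Machine Learning*. arXiv:2305.04912.

[7] Nitin Kohli and Paul Laskowski. 2023. Differential privacy for black-box statistical analyses. *Proceedings on Privacy Enhancing Technologies* 2023, 3, 418–431.

[8] Ephraim Linder, Sofya Raskhodnikova, Adam Smith, and Thomas Steinke. 2025. Privately evaluating untrusted black-box functions. *arXiv:2503.19268*.

[9] Min Lyu, Dong Su, and Ninghui Li. 2017. Understanding the sparse vector technique for differential privacy. *Proceedings of the VLDB Endowment* 10, 6. arXiv:1603.01699.

[10] Günter F. Steinke and Thomas Steinke. 2026. Privately estimating black-box statistics. In *Conference on Learning Theory*. arXiv:2510.00322.

[11] Danfeng Zhang and Daniel Kifer. 2017. LightDP: Towards automating differential privacy proofs. In *ACM Symposium on Principles of Programming Languages*. arXiv:1607.08228.

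## APPENDIX

### Correctness of the Stability Test

Let $l=N-2M-1$. For each $u\in\{-1,1\}^k$ and each $S\subseteq D$ with $l\le|S|\le n$, the procedure in [7] stores the endpoints of an interval. If $R(S)=\perp$, this interval is the whole real line. Otherwise it is the smallest interval containing $u\cdot R(S)$ and, when $|S|>l$, the intervals stored for the subsets of $S$ of size $|S|-1$. The procedure accepts $S$ if its interval has length at most $\alpha\lambda$ for every $u$.

By induction on $|S|$, the interval is the whole line if $R(X)=\perp$ for some $X\subseteq S$ with $|X|\ge l$. Otherwise it is the smallest interval containing $u\cdot R(X)$ for all $X\subseteq S$ with $|X|\ge l$. Since $\|v\|_1=\max_u u\cdot v$, the accepted sets are exactly the stable ones. □
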